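# Active Learning of Nonstationary Gaussian Processes at Nearly the Oracle Cost: Two Sharp Smoothness Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

A spatial field that is calm in some places and turbulent in others should be sampled unevenly, but the right design depends on a kernel that is rarely known. We ask whether a sequential policy can predict as well as an oracle that is given the kernel. We study Gaussian processes on the $d$-dimensional torus built from independent Matérn sources. Their intensity may vary arbitrarily over space, and so may their smoothness, range and anisotropy, within a compact set. Suppose the total intensity is at most $M$ and the oracle reaches mean squared error $\varepsilon$ with $k$ observations. We give a policy that, knowing $k,\varepsilon,M$ and the noise level but not the kernel, reaches error $2\varepsilon$ with $k\,\mathrm{polylog}(kM/\varepsilon)$ expected observations of one realization. This holds when the least smoothness $\nu_0$ satisfies $\nu_0\ge 1/2$ for exact observations, or $\nu_0>d/2$ for noisy ones. Both thresholds are sharp: outside these ranges, no policy has such a guarantee. A priori designs need, in the worst case, a number of observations polynomial in $M/\varepsilon$ at every smoothness.

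**Keywords:** Active learning, Gaussian processes, nonstationarity, oracle inequalities

## 1 Introduction

A robot mapping the water quality of an estuary should spend most of its measurements where currents mix. It does not know beforehand where that is, or how rough the field becomes there. It must find this out from the same measurements that it uses to draw the map.

For a Gaussian process (GP) with a known kernel, sequential selection gains nothing in mean squared error (*cf.* Wasilkowski & Woźniakowski, 1984). Krause and Guestrin (2007) studied what changes when the kernel is unknown. For information criteria, they bound the advantage of sequential design using the entropy of the kernel parameters, and they propose exploring until that entropy is small. Their sample bounds for exploration concern isotropic kernels and rely on hypothesis tests. For nonstationary kernels the entropy grows with the number of regions. If the local parameters are arbitrary functions, the kernel cannot be identified from one realization at all.

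We show that it need not be. For a large nonparametric family of nonstationary GPs, one policy competes with the best design for *each* kernel in the family. The guarantee is in terms of prediction error, and it involves no prior, no entropy, and no regularity of the parameter functions. We also determine exactly which smoothness levels allow such a guarantee.

Earlier results assume more knowledge or more structure. Designs for processes of varying regularity have been analyzed when the regularity is known (Ritter, 2000; Hashorva et al., 2012). Sequential design with fitted nonstationary GPs is used in practice (Gramacy & Lee, 2009). In nonparametric regression, active sampling does not improve rates over Hölder classes, but it can for piecewise constant functions (Castro et al., 2005). Closest to us, Bull (2013) obtains improved rates in one dimension for *detectable* functions, whose fine-scale roughness is assumed to show at coarser scales. We prove that a mean-square form of detectability holds for every kernel in our family when $\nu_0\ge1/2$. Our refinement rule is a standard one from tree approximation (*cf.* Binev & DeVore, 2004). Instance optimality in that literature uses exact local errors or the residual of a differential equation (Diening et al., 2016), whereas we have only point values. We know of no earlier oracle guarantee for this family.

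Our contributions are:

- a policy within a polylogarithmic factor of the known-kernel oracle, for $\nu_0\ge1/2$ without noise and $\nu_0>d/2$ with noise;
- a Gaussian inequality that bounds the error a passed test can conceal;
- lower bounds showing that both thresholds are exact;
- an exponential worst-case separation between sequential and a priori design in these two ranges.

## 2 Nonstationary Matérn Processes

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$. A *shape* $\theta=(\nu,A,\lambda)$ consists of a smoothness $\nu>0$, a positive definite anisotropy matrix with $\det A=1$, and an inverse squared range $\lambda>0$. Put $\alpha=\nu+d/2$. Let $G_\theta\in L^2(\mathbb T)$ have Fourier coefficients $(\lambda+\omega^TA\omega)^{-\alpha/2}$, $\omega\in2\pi\mathbb Z^d$. We fix a compact set $\Theta$ of shapes and write $\nu_0$ for its least smoothness.

A *source* is a pair $s=(y,\theta)\in\mathbb T\times\Theta$, with profile $\varphi_s=G_\theta(\cdot-y)$. For any finite measure $\mu$ on sources, let $W$ be Gaussian white noise with intensity $\mu$, and define
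$$X(x)=\int\varphi_s(x)\,W(ds),\qquad \mathcal K_\mu(x,x')=\int\varphi_s(x)\varphi_s(x')\,\mu(ds).$$
The total variance $\mathbb E\|X\|^2$, in the $L^2$ norm, is comparable to the total mass $|\mu|$. We have $\mathcal K_\mu(x,x)<\infty$ for almost every $x$, and for every $x$ if $\nu_0>d/2$. At exceptional points we set $X(x)=0$.

Lebesgue measure with a single shape gives the periodic stationary Matérn process. The choice $\mu=v(y)\,dy\,\delta_{\theta(y)}$ allows any integrable variance profile $v\ge0$ and any measurable shape function $\theta(y)$. Sources may also lie on points, curves or fractals. Process convolutions of this kind are common in spatial statistics (*cf.* Higdon et al., 1999; Bolin, 2014). In our version the shape is attached to the source, not to the point of evaluation.

## 3 Sampling policies and the oracle

An observation at $x$ returns $X(x)$ plus fresh $N(0,\sigma^2)$ noise, where $\sigma\ge0$ is known. A *policy* chooses locations sequentially, possibly at random, then stops and outputs $\hat X$. Its *risk* is $R_\mu=\mathbb E\|X-\hat X\|^2$, and its *cost* $N_\mu$ is the expected number of observations. It is *a priori* if its set of locations does not depend on the observed values.

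The oracle knows $\mu$. Its risk $\mathrm{OPT}_k(\mu)$ is the infimum of the integrated posterior variance over designs with at most $k$ observations. Posterior variances do not depend on observed values, so no sequential policy with $k$ observations does better. Let
$$\mathcal M(k,\varepsilon,M)=\{\mu:\ |\mu|\le M,\ \mathrm{OPT}_k(\mu)\le\varepsilon\}.$$
We write $n_{\rm seq}(k,\varepsilon,M)$ for the infimum of $\sup_{\mu\in\mathcal M}N_\mu$ over policies with $R_\mu\le2\varepsilon$ throughout $\mathcal M$. Restricting to a priori policies defines $n_{\rm apr}$.

## 4 Bounds on the cost of not knowing the kernel

**Theorem 1.** *Suppose that either $\sigma=0$ and $\nu_0\ge1/2$, or $\nu_0>d/2$. There is $C=C(d,\Theta)$ such that, for all $k\ge1$ and $\varepsilon,M>0$,*
$$n_{\rm seq}(k,\varepsilon,M)\le Ck\log^C(3+kM/\varepsilon).$$
*The policy uses $O(\log(3+kM/\varepsilon))$ rounds of observations.*

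All proofs are in Appendix A. The next theorem shows that the smoothness conditions and the use of feedback are both necessary.

**Theorem 2.** *In each part, there are positive constants $c$ and, where they appear, $\varepsilon$ and $k$, depending only on $d,\Theta,\sigma$, for which the following holds.*

*(a) If $\nu_0<1/2$ and $\sigma\ge0$, then $n_{\rm seq}(2,\varepsilon,M)\ge M^c$ for all large $M$.*

*(b) If $\nu_0\le d/2$ and $\sigma>0$, then $n_{\rm seq}(1,cM,M)\ge c\sigma^2/M$ for all $M>0$.*

*(c) For every $\nu_0>0$ and $\sigma\ge0$, $n_{\rm apr}(k,\varepsilon,M)\ge M^c$ for all large $M$.*

Thus the bound of Theorem 1 holds if and only if its hypothesis does. When it holds, part (c) gives problems on which the oracle needs $O(1)$ observations, our policy needs $\mathrm{polylog}\,M$, and every a priori design needs $M^c$.

The value $1/2$, which is the smoothness of the exponential kernel, comes from cancellation. Take two sources at distance $\delta$, each with standard deviation $1/\delta$. With probability about $\delta$, their amplitudes cancel to within $O(1)$. The pair then looks like a signal of size $O(1)$ from afar, but carries energy $\delta^{2\nu-2}$. The expected concealed energy is about $\delta^{2\nu-1}$, which stays bounded exactly when $\nu\ge1/2$. The main work in Theorem 1 is to show that no configuration of sources is substantially worse.

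The second threshold has a different cause. Profiles are unbounded when $\nu\le d/2$, so the oracle can overcome noise by measuring next to a source.

## 5 An Exploration–Exploitation Policy

In this section we assume $\nu_0\ge1/2$. Constants $C,c$ depend only on $d$ and $\Theta$ and may change between occurrences.

The policy has two parameters: a price $\tau>0$ per observation, and a power of two $L$. We always take $L$ above a sufficiently large constant, so constant factors can be absorbed into $L^C$. Let $\mathcal P$ be the polynomials of total degree at most $L^3$. Exploration builds a partition into cubes, and exploitation fits a polynomial on each cube.

### 5.1 Exploitation by determinantal interpolation

We use a known design (Ermakov & Zolotukhin, 1960; *cf.* Dereziński & Warmuth, 2018).

**Lemma 3.** *Let $e_1,\dots,e_q$ be orthonormal in $L^2$ of a probability measure, with span $V$. Draw $x_1,\dots,x_q$ with density $\det(e_i(x_j))^2/q!$. Let $\hat f\in V$ interpolate the values $f(x_j)$, perturbed by independent centered noise of variance $\varsigma^2$. Then*
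$$\mathbb E\|f-\hat f\|^2\le(q+1)\,\mathrm{dist}(f,V)^2+q\varsigma^2.$$

### 5.2 Exploration by local tests

Set
$$h_0=\frac1{16L},\qquad h_*=2^{-\lfloor L/(d+1)\rfloor},\qquad \Lambda=L^{-10}\mathbb Z^d\cap[-4L,4L]^d,$$
$$\eta_h=\tau+\sqrt{\tau\sigma^2h^d},\qquad n_h=\max\{1,\lceil36L\sigma^2h^d/\eta_h\rceil\}.$$

1. Translate all dyadic cubes by one uniformly random $U\in\mathbb T$. Visit every cube of side $h_0$.
2. On visiting a cube $Q$ with center $x_Q$ and side $h>h_*$, average $n_h$ observations at each point of $x_Q+h\Lambda$. Multiply the averages by $h^{d/2}$ and fit an element of $\mathcal P$ by least squares. If the mean squared residual is at most $\eta_h$, *accept* $Q$. Otherwise visit its $2^d$ children. Visited cubes of side $h_*$ are accepted without a test.
3. On each accepted cube, interpolate in $\mathcal P$ as in Lemma 3, averaging $n_h$ fresh observations per point.

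The danger is that a test passes by accident on a cube that holds a great deal of energy. The following inequality reduces this question, for an arbitrary intensity measure, to a condition on *pairs* of sources.

**Lemma 4.** *Let $W$ be white noise with finite intensity $\mu$. Let $z_s$ and $r_s$ be square-integrable functions with values in a Euclidean space and a separable Hilbert space, respectively. Suppose that for almost all $s,s'$ and all real $b,b'$,*
$$\|br_s+b'r_{s'}\|^2\le\kappa\,\|bz_s+b'z_{s'}\|\big(|b|\|z_s\|+|b'|\|z_{s'}\|\big)+\gamma(b^2+b'^2).\tag{5.1}$$
*Then $Z=\int z_s\,dW$ and $Y=\int r_s\,dW$ satisfy, for all $\rho>0$,*
$$\mathbb E\big[\|Y\|^2\,\mathbf 1\{\|Z\|\le\rho\}\big]\le7\kappa\rho^2+4\gamma|\mu|.$$

In our application, $Z$ is the test residual and $Y$ is the part of the field that a polynomial misses.

### 5.3 Comparison with the oracle

One quantity bounds the policy from above and the oracle from below. Define $\mu_h(ds)=h^{2\nu(s)}\mu(ds)$, so that $|\mu_h|\le h|\mu|$ for $h\le1$. Write $\mu_h(I)$ for the mass of sources located in $I$. Let
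$$V_h=\sum_I\min\{\eta_h,\mu_h(I)\},\qquad S(\tau)=\eta_1+\sum_{h\le h_0}V_h.$$
Here $h$ is dyadic, and $I$ ranges over the *unshifted* dyadic cubes of side $h$.

**Proposition 5.** *If $\nu_0\ge1/2$ and $|\mu|h_*\le\tau$, the policy satisfies $R_\mu+\tau N_\mu\le L^CS(\tau)$.*

**Proposition 6.** *Under the hypothesis of Theorem 1, $V_h\le L^C(\mathrm{OPT}_k(\mu)+\tau k)$ for all $\mu$, all $k\ge0$ and all dyadic $h\in[h_*,h_0]$.*

Summing over the at most $L$ scales in this range, and using $V_h\le h|\mu|$ below it, gives a version in which the policy needs neither $k$ nor $\varepsilon$.

**Corollary 7.** *Under the hypothesis of Theorem 1, every $\mu$ with $|\mu|h_*\le\tau$ satisfies*
$$R_\mu+\tau N_\mu\le L^C\Big(\inf_k\{\mathrm{OPT}_k(\mu)+\tau k\}+\tau+\sigma\sqrt\tau\Big).$$

A choice $L=O(\log(3+M/\tau))$ covers all $|\mu|\le M$. The bound can then be averaged over any prior on these kernels, whatever its entropy.

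## 6 Conclusions

For nonstationary Matérn convolutions, sequential sampling can replace knowledge of the kernel at polylogarithmic cost. This is possible exactly when $\nu_0\ge1/2$ for exact observations and $\nu_0>d/2$ for noisy ones. The policy never estimates the kernel. It only locates the regions that need more resolution.

The exponent of the logarithm is large, and we have neither optimized it nor tested the policy empirically. Our results concern the torus, a compact set of shapes, and expected error and cost. The lower bounds use point sources, and Theorem 2(a) is driven by rare, large errors.

## A Proofs

### A.1 The two general lemmas

*Proof of Lemma 3.* Interpolation reproduces $V$, so assume $f\perp V$. By Cramer's rule, the $i$-th noiseless coefficient is $\det_i/\det$, where $\det_i$ has $f$ in place of $e_i$. Its second moment is at most $\int\det_i^2/q!$. By Andréief's identity this is a Gram determinant, equal to $\|f\|^2$. Each squared cofactor integrates to $(q-1)!$, so noise adds at most $\varsigma^2$ per coefficient. Finally, $\|f-\hat f\|^2=\|f\|^2+\|\hat f\|^2$. ∎

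*Proof of Lemma 4.* Rescaling $z$, assume $\rho=1$. Let $\ell_1\ge\ell_2\ge\cdots$ be the covariance eigenvalues of $Z$. Put $T=\sum\ell_i$ and $T'=T-\ell_1$. Taking $b'=0$ in (5.1) gives
$$\mathbb E\|Y\|^2\le\kappa T+\gamma|\mu|,$$
which settles the case $\ell_1=0$.

Otherwise, let $a_s$ be the coordinate of $z_s$ along a top unit eigenvector. Let $g_i$ be the standardized principal components of $Z$. Write $Y=Y_1g_1+Y'$, with $Y_1$ deterministic and $Y'$ independent of $g_1$. Expanding the squares, with integrals taken against $\mu\otimes\mu$,
$$\iint\|a_{s'}r_s-a_sr_{s'}\|^2=2\ell_1\mathbb E\|Y'\|^2,\qquad \iint\|a_{s'}z_s-a_sz_{s'}\|^2=2\ell_1T'.$$
Also $\iint(|a_{s'}|\|z_s\|+|a_s|\|z_{s'}\|)^2\le4\ell_1T$. Apply (5.1) with $b=a_{s'}$ and $b'=-a_s$, integrate, and use Cauchy–Schwarz:
$$\mathbb E\|Y'\|^2\le\kappa\sqrt{2TT'}+\gamma|\mu|.$$

Now bound the indicator by $e^{1/2}e^{-\|Z\|^2/2}$. The weight $e^{-\|Z\|^2/2}$ has mean $D=\prod(1+\ell_i)^{-1/2}$. After normalization, it changes the variance of $g_i$ to $1/(1+\ell_i)$ and preserves independence. The expectation in the lemma is therefore at most
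$$e^{1/2}D\Big(\frac{\kappa T}{1+\ell_1}+\kappa\sqrt{2TT'}+2\gamma|\mu|\Big).$$
We have $D^{-2}\ge1+\sum_{i<j}\ell_i\ell_j\ge1+TT'/2$, so $D\sqrt{2TT'}\le2$. Moreover $DT/(1+\ell_1)\le2$: either $\ell_1\ge T/2$, or $T'\ge T/2$ and then $D\le2/T$. The total is at most $e^{1/2}(4\kappa+2\gamma|\mu|)$. ∎

### A.2 The local form of a source

Assume $\nu_0\ge1/2$ throughout Sections A.2–A.4. Use coordinates $(\nu,\log A,\lambda)$ for shapes. Let $\bar\Theta$ be a compact convex product $[\nu_0,\nu_1]\times\text{ball}\times[0,1]$, whose first two factors cover those of $\Theta$. Write $\theta_h=(\nu,A,h^2\lambda)$. This lies in $\bar\Theta$ for $\theta\in\Theta$ and $h\le h_0$.

Let $p_t(x)=(4\pi t)^{-d/2}e^{-x^TA^{-1}x/(4t)}$. Comparing Fourier coefficients gives
$$G_\theta(x)=\frac1{\Gamma(\alpha/2)}\int_0^\infty t^{\alpha/2-1}e^{-\lambda t}\sum_{l\in\mathbb Z^d}p_t(x+l)\,dt.\tag{A.1}$$
Define on $\mathbb R^d$
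$$F_\theta=\frac1{\Gamma(\alpha/2)}\int_0^1t^{\alpha/2-1}e^{-\lambda t}p_t\,dt.$$
Uniformly on $\bar\Theta$,
$$|F_\theta(x)|\le Ce^{-c|x|^2}\quad\text{for }|x|\ge1,\text{ and for all }x\text{ if }\nu_0>d/2,\tag{A.2}$$
$$|\nabla^jF_\theta(x)|+|\nabla^j\partial_\theta F_\theta(x)|\le C_j|x|^{-d-j},\tag{A.3}$$
$$\|F_\theta\|\le C,\qquad\|F_\theta(\cdot-y)-F_{\theta'}(\cdot-y')\|^2\le C(|y-y'|+|\theta-\theta'|).\tag{A.4}$$
The first two follow by bounding $p_t$ and its derivatives under the integral. For the third, note that $|\hat F_\theta(\omega)|\le C(1+|\omega|)^{-(d+1)/2}$, and that differentiating in $\theta$ costs only a factor $\log(2+|\omega|)$. Then use Plancherel's identity and
$$\int\min\{1,\delta^2|\omega|^2\}(1+|\omega|)^{-d-1}d\omega\le C\delta.$$
This is the essential use of $\nu_0\ge1/2$.

**Lemma 8.** *Fix a center $x_0\in\mathbb T$ and $h\le h_0$. For a source $s=(y,\theta)$, put $\tilde y=(y-x_0)/h$, taking $y-x_0\in[-\frac12,\frac12)^d$, and put $F_s=F_{\theta_h}(\cdot-\tilde y)$. There is $P_s\in\mathcal P$ such that, uniformly on $[-4L,4L]^d$,*
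$$h^{d/2-\nu}\varphi_s(x_0+hx)=F_s(x)+P_s(x)+O(e^{-L}).$$

*Proof.* Split (A.1) at $t=h^2$. After rescaling, the part $t\le h^2$ is $F_s$ plus its periodic images. The images are centered at distance at least $4L$ from the window, so they total $O(e^{-L})$ by (A.2).

For $j\ge1$, the Fourier series of the periodized $p_t$ bounds its $j$-th directional derivatives by $(Cj)^{j/2}t^{-(j+d)/2}$. Hence, for $j\ge\alpha+1$, the rescaled part $t>h^2$ has $j$-th directional derivatives at most $(Cj)^{j/2}$. With $j=L^3+1$, its Taylor remainder on the window is at most $(CL/\sqrt j)^j\le e^{-L}$. ∎

### A.3 Two sources cannot imitate a polynomial

**Lemma 9.** *Let $u=bF_\theta(\cdot-y)+b'F_{\theta'}(\cdot-y')$, where $\theta,\theta'\in\bar\Theta$ and $|b|\ge|b'|$. Put*
$$[u]=|b+b'|+|b|\min\{1,|y-y'|+|\theta-\theta'|\}.$$
*Take any $P\in\mathcal P$ and any translate of the lattice $L^{-10}\mathbb Z^d$. Let $E$ be the maximum of $|u-P|$ over the lattice points, other than $y,y'$, in the unit cube $Q_y$ centered at $y$. Then $E\ge L^{-C}[u]$.*

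*Proof.* Assume $y=0$ and $E\le[u]$. Let $m>\nu_1+d/2+2$ be an integer constant, chosen at the end. The exponents $C_1,C_2$ below do not depend on $m$.

*Step 1: $P$ is nearly of low degree on small balls.* At points at distance at least $L^{-7}$ from both $0$ and $y'$, (A.3) gives $|u|\le L^{C_1}[u]$. To see this, use the mean value theorem if $|y'|\le L^{-8}$, and use $|b|\le L^8[u]$ otherwise.

The lattice points of this kind are $CL^{-7}$-dense in $Q_y$. Markov's polynomial inequality gives $\sup_{Q_y}|\nabla P|\le CL^6\sup_{Q_y}|P|$. It follows that $\sup_{Q_y}|P|\le4L^{C_1}[u]$. Applying the same inequality $m$ times shows that, for $r\le L^{-7}$, the polynomial $P$ is within $C_mL^{C_1-m}[u]$ of a polynomial of degree less than $m$ on $B(0,2r)$.

*Step 2: a scale-covariant model.* Let $p_t^{<m}$ be the Taylor polynomial of $p_t$ at $0$ of degree less than $m$. Define
$$\Psi_\theta=F_\theta+\frac1{\Gamma(\alpha/2)}\int_1^\infty t^{\alpha/2-1}e^{-\lambda t}(p_t-p_t^{<m})\,dt.$$
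The added term is entire. Its spatial derivatives of orders $m$ and $m+1$, and their first $\theta$-derivatives, are bounded uniformly, including at $\lambda=0$. Replacing $F$ by $\Psi$ in $u$ therefore changes the $m$-th derivatives by at most $C_m[u]$.

Away from $x=0$, the function $\Psi_\theta(x)$ is analytic in $x$ and $C^1$ in $(\theta,x)$. Its $m$-th derivatives are given by the full integral over $t\in(0,\infty)$. Consequently its Fourier transform on $\omega\ne0$ is $(\lambda+\omega^TA\omega)^{-\alpha/2}$, and
$$\Psi_\theta(rx)\equiv r^{\alpha-d}\Psi_{\theta_r}(x)\quad\text{modulo polynomials of degree less than }m.\tag{A.5}$$

*Step 3: separation on an annulus.* Let $\Omega=\{1\le|x|\le2\}$. We claim there are $c_m,\delta_m>0$ with the following property. If $\lambda,\lambda',|z|\le\delta_m$, if $\Omega'\subset\Omega$ is $\delta_m$-dense, and if $\deg q<m$, then
$$\sup_{\Omega'}|\beta\Psi_\theta+\beta'\Psi_{\theta'}(\cdot-z)-q|\ge c_m\Big(|\beta+\beta'|+\max(|\beta|,|\beta'|)(|z|+|\theta-\theta'|)\Big).\tag{A.6}$$

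Suppose not. Take counterexamples in which $\lambda,\lambda',z$, the mesh of $\Omega'$ and the left side all tend to $0$, while the bracket on the right equals $1$. Along a subsequence, the shapes converge and the two-source functions converge uniformly on $\Omega$ to a function $f$ of one of two forms.

- If the coefficients stay bounded, $f=\beta\Psi_\theta+\beta'\Psi_{\theta'}$, with $|\beta+\beta'|+\max(|\beta|,|\beta'|)|\theta-\theta'|=1$.
- Otherwise the shapes merge, and $f=c_0\Psi_\theta+v\cdot\partial_\theta\Psi_\theta-z_0\cdot\nabla\Psi_\theta$, with $|c_0|+|v|+|z_0|=1$.

In both cases the limiting shapes have $\lambda=0$. The polynomials are bounded on increasingly dense subsets of $\Omega$, so a subsequence converges to some $q$. Thus $f=q$ on $\Omega$, and by analyticity on all of $\mathbb R^d\setminus\{0\}$. The distribution $f-q$ is supported at $0$. Hence $\hat f$ agrees with a polynomial on $\omega\ne0$.

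Write $|\omega|_A^2=\omega^TA\omega$. In the first case, $\hat f=\beta|\omega|_A^{-\alpha}+\beta'|\omega|_{A'}^{-\alpha'}$ tends to zero at infinity, so it vanishes. Since $\det A=\det A'=1$, either $\beta=\beta'=0$, or $\theta=\theta'$ and $\beta=-\beta'$. Both contradict the normalization.

In the second case,
$$\hat f=|\omega|_A^{-\alpha}\Big(c_0-v_\nu\log|\omega|_A-\frac\alpha2\,\frac{\omega^T\dot A\omega+v_\lambda}{|\omega|_A^2}-iz_0\cdot\omega\Big).$$
Here $\dot A$ is the derivative of $A$ along $v$, so $\operatorname{tr}A^{-1}\dot A=0$. Because $\alpha\ge1$, $\hat f$ is bounded at infinity and hence constant. Its odd part vanishes, so $z_0=0$. Then $\hat f$ decays, so it is zero. Varying $|\omega|$ gives $v_\nu=v_\lambda=0$ and $\dot A=2c_0A/\alpha$. The trace condition forces $c_0=0$ and $\dot A=0$. This contradicts the normalization and proves (A.6).

*Step 4: rescaling.* Suppose first that $|y'|\le L^{-8}$, and take $r=L^{-7}$. Apply (A.6) on the rescaled lattice, with shapes $\theta_r,\theta_r'$ and
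$$z=y'/r,\qquad\beta=br^{\alpha-d},\qquad\beta'=b'r^{\alpha'-d}.$$
Its hypotheses hold for large $L$. Its bracket is at least $r^{C_2}[u]$, because
$$|\theta-\theta'|\le r^{-2}|\theta_r-\theta'_r|,\qquad |b|\le r^{-C}|\beta|,\qquad |b+b'|\le r^{-C}\big(|\beta+\beta'|+|\beta'||\nu-\nu'|\big).$$

If instead $|y'|>L^{-8}$, take $r=L^{-9}$. By (A.3), on $B(0,2r)$ the second source is within $C_mL^{8d-m}|b|$ of a polynomial of degree less than $m$. Apply (A.6) to the first source alone, noting that $[u]/3\le|b|\le L^8[u]$.

In both cases, Steps 1 and 2 yield
$$c_mL^{-9C_2}[u]\le E+C_mL^{C_1+8d+8-m}[u].$$
Choose $m>9C_2+C_1+8d+8$, and then take $L$ large. ∎

### A.4 The upper bound

*Proof of Proposition 5.* There are at most $2h_*^{-d}$ cubes with sides in $[h_*,h_0]$. Also $e^{-L}\le h_*^{d+1}$ and $|\mu|h_*\le\tau$. A term of size $L^Ce^{-L}(|\mu|+\eta_1)$ per cube therefore sums to at most $L^C\eta_1$. We call such terms *negligible*.

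Imagine that every cube is tested, whether or not it is visited. Condition on $U$; almost surely all test locations have finite variance. Fix a cube $Q$ of side $h$, write $\eta=\eta_h$, and use Lemma 8 with center $x_Q$.

Let $\|\cdot\|_\Lambda$ be the root mean square on $\Lambda$, and let $\Pi_\Lambda$ project onto the orthogonal complement of $\mathcal P$. The noise $dW_h=h^\nu dW$ has intensity $\mu_h$. The test residual is $Z+\xi$, where
$$Z=\int z_s\,dW_h,\qquad z_s=\Pi_\Lambda F_s+O(e^{-L}),$$
and $\xi$ is the projected measurement noise. Before projection, that noise has variance at most $\eta/(36L)$ per point. An average of $\chi_1^2$ variables has exponential moment at most $\sqrt2$ at $1/4$, by Jensen's inequality. Therefore
$$\mathbb P(\|\xi\|_\Lambda^2>\eta/9)\le\sqrt2\,e^{-L}.$$

*Failed tests.* For an unshifted cube $I$ of side $h$, put
$$v_{Q,I}=\int_{y\in I,\ |\tilde y|_\infty\le5L}\|F_s\|_\Lambda^2\,d\mu_h.$$
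Sources with $|\tilde y|_\infty>5L$ have $z_s=O(e^{-L})$. Split the residual into the main term from nearby sources, the exponentially small remainder, and $\xi$. Bounding the tails of the first two by their second moments gives
$$\eta\,\mathbb P(Q\text{ fails}\mid U)\le9\sum_I\min\{\eta,v_{Q,I}\}+\text{negligible}.$$
For each $I$, only $O(L^d)$ cubes $Q$ have $v_{Q,I}\ne0$. The shift is uniform, so $\mathbb E_U\sum_Q\|F_s\|_\Lambda^2\le\|F_{\theta_h}\|^2\le C$. Hence
$$\mathbb E_U\sum_Q\min\{\eta,v_{Q,I}\}\le\min\{CL^d\eta,\ C\mu_h(I)\}.$$
Every visited cube is one of the $(16L)^d$ initial cubes or a child of a failed cube. Summing over scales gives
$$\mathbb E\sum_{Q\text{ visited}}\eta_{h(Q)}\le L^CS(\tau).\tag{A.7}$$
Since $\tau\sigma^2h^d\le\eta_h^2$, we have $\tau n_h\le37L\eta_h$. Both $|\Lambda|$ and $\dim\mathcal P$ are at most $L^C$. So (A.7) bounds $\tau N_\mu$ and the total noise term from Lemma 3 by $L^CS(\tau)$.

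*Passed tests.* Let $d_Q$ be the $L^2(Q)$ distance from $X$ to $\mathcal P$. By Lemma 3, it remains to bound $\mathbb E\sum_{Q\text{ accepted}}d_Q^2$.

Take a 1-Lipschitz cutoff $0\le\chi\le1$, equal to $1$ on $[-L,L]^d$ and to $0$ outside $[-2L,2L]^d$. Define
$$r_s=\chi(\tilde y)F_s\in L^2(\mathbb R^d),\qquad Y=\int r_s\,dW_h.$$
By Lemma 8 and (A.2), $d_Q^2$ is at most $2\|Y\|^2$ plus a term of negligible expectation.

We verify (5.1) with $\kappa=L^C$ and $\gamma=L^Ce^{-L}$. Abbreviate
$$\Delta=\|bz_s+b'z_{s'}\|_\Lambda+e^{-L}(|b|+|b'|).$$
Up to exchanging the sources, there are three cases.

- *Both $|\tilde y|_\infty,|\tilde y'|_\infty\le3L$.* Order the sources so that $|b|\ge|b'|$, and put $u=bF_s+b'F_{s'}$. By (A.4), $\|br_s+b'r_{s'}\|^2\le C|b|[u]$. Lemma 9 gives $[u]\le L^C\Delta$. Applied to one source, it also gives $\|z_s\|_\Lambda\ge L^{-C}$. Together these yield (5.1).
- *$|\tilde y|_\infty\le2L$ and $|\tilde y'|_\infty>3L$.* Now $r_{s'}=0$, and $F_{s'}=O(e^{-L})$ on the unit cube around $\tilde y$. Lemma 9 for the first source gives $|b|\le L^C\Delta$. Thus $\|br_s\|^2\le L^C\Delta^2$, and the triangle inequality yields (5.1).
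- *Otherwise,* $r_s=r_{s'}=0$.

Passing implies $\|Z\|_\Lambda\le\sqrt\eta+\|\xi\|_\Lambda$. Apply Lemma 4 conditionally on $\xi$, and also use the trivial bound $\mathbb E\|Y\|^2$. This gives
$$\mathbb E[d_Q^2\mathbf 1\{Q\text{ passes}\}\mid U]\le L^C\min\{\eta,\ \mu_h(|\tilde y|_\infty\le2L)\}+\text{negligible}.$$
Each unshifted cube meets $O(L^d)$ of these neighborhoods. So the main terms at scale $h$ sum to at most $L^CV_h$.

For the cubes of side $h_*$, the trivial bound sums to $L^C|\mu_{h_*}|\le L^C\tau$, again up to negligible terms. ∎

*Proof of Proposition 6.* Write $\eta=\eta_h$. Fix a design with $n\le k$ observations and integrated posterior variance $e$.

*Thinning.* Sort the cubes of side $h$ by their integer coordinates modulo $16L$. Some class contributes at least $(16L)^{-d}V_h$ to $V_h$. Delete all sources outside that class, and scale down $\mu$ in each remaining cube until $\mu_h(I)\le\eta$. This amounts to revealing an independent component of $X$, which cannot increase $e$. From now on $\mu$ denotes the thinned measure, while $V_h$ keeps its original value. Thus $|\mu_h|\ge L^{-C}V_h$.

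Define $\mathcal G:L^2(\mu)\to L^2(\mathbb T)$ by $\mathcal Gf=\int f(s)\varphi_s\,d\mu$. Let $\Sigma=\mathcal G^*\mathcal G$ have eigenvalues $\ell_1\ge\ell_2\ge\cdots$, and put $D=\sum_j\min\{\ell_j,\eta\}$. Around any center, Lemma 8 gives
$$h^{d/2}(\mathcal Gf)(x_0+hx)=P(x)+v(x),\qquad v=\int f(s)h^\nu\big(F_s+O(e^{-L})\big)d\mu,\tag{A.8}$$
with $P\in\mathcal P$.

*A lower bound on $D$.* The doubled cubes $2I$ in the class are disjoint. Let $\Pi$ project onto the functions supported on their union and orthogonal to $\mathcal P$ on each of them. Square the one-source case of Lemma 9 and average over lattice translates. With Lemma 8, this gives $\|\Pi\varphi_s\|^2\ge L^{-C}h^{2\nu}$ for every remaining source. Therefore
$$\|\Pi\mathcal G\|_{\rm HS}^2\ge L^{-C}|\mu_h|.$$

On $2I$, (A.8) and Cauchy–Schwarz bound the norm of $\Pi\mathcal Gf$ by
$$C\sqrt\eta\,\|f\mathbf 1_I\|+Ce^{-L}|\mu_h|^{1/2}\|f\|.$$
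Sum the squares, using $|\mu_h|\le h^{-d}\eta$ and $h^{-d}\le e^L$. The result is $\|\Pi\mathcal G\|_{\rm op}^2\le C\eta$. So the $j$-th squared singular value of $\Pi\mathcal G$ is at most $\min\{\ell_j,C\eta\}$. Hence $D\ge L^{-C}V_h$.

*The case $\eta\le2\tau$.* Conditioning on $n$ observations changes the covariance by rank at most $n$. Thus
$$e\ge\sum_{j>n}\ell_j\ge D-2\tau n,$$
as required.

*The case $\eta>2\tau$.* Here $\sigma>0$, so $\nu_0>d/2$. Also $\eta^2\le4\tau\sigma^2h^d$. We bound the ridge leverage scores (*cf.* El Alaoui & Mahoney, 2015).

Now (A.2) holds everywhere and each cube has $\mu_h$-mass at most $\eta$. So in (A.8), $|v|\le C\sqrt\eta\|f\|$ on the unit cube. By Markov's polynomial inequality, the supremum of $|P|$ on that cube is at most $L^C$ times its $L^2$ norm. Hence, for every $x_0$,
$$h^d(\mathcal Gf)(x_0)^2\le L^C\langle f,(\Sigma+\eta)f\rangle.$$
With $k_x(s)=\varphi_s(x)$, this says $\langle k_x,(\Sigma+\eta)^{-1}k_x\rangle\le L^Ch^{-d}$.

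Let $J=\sigma^{-2}\sum_ik_{x_i}\otimes k_{x_i}$, so that $e=\operatorname{tr}\Sigma(\mathrm{Id}+J)^{-1}$. Put $\Phi=\eta(\Sigma+\eta)^{-1}\preceq\mathrm{Id}$. Then
$$(\mathrm{Id}+J)^{-1}\succeq(\Phi^{-1}+J)^{-1}\succeq\Phi-\Phi J\Phi.$$
It follows that
$$e\ge\operatorname{tr}\Sigma\Phi-\eta^2\operatorname{tr}J(\Sigma+\eta)^{-1}\ge D/2-L^C\tau n.$$
Taking the infimum over designs completes the proof. ∎

*Proof of Theorem 1.* We first dispose of very large noise. If $\nu_0>d/2$, then $\mathcal K_\mu(x,x)\le C_0T$, where $T=\mathbb E\|X\|^2$. Using $(\mathrm{Id}+J)^{-1}\succeq(1+\operatorname{tr}J)^{-1}\mathrm{Id}$,
$$\mathrm{OPT}_k(\mu)\ge\frac{T}{1+C_0kT/\sigma^2}\qquad(\sigma>0).$$
If $\sigma^2\ge2C_0k\varepsilon$, every $\mu\in\mathcal M$ therefore has $T\le2\varepsilon$, and we output zero. So we may assume $\sigma^2\le Ck\varepsilon$.

Put $\tau_0=\varepsilon/k$, so that $\eta_1(\tau_0)\le C\varepsilon$. Run the policy with
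$$\tau=\tau_0L^{-2(d+1)j},$$
where $j$ is an integer constant chosen below. Take $L=O(\log(3+kM/\varepsilon))$ large enough that $Mh_*\le\tau$. Apply Proposition 6 at price $\tau_0$, and use $V_h\le hM$ for $h<h_*$. This gives $S(\tau_0)\le L^C\varepsilon$.

Next we compare $S(\tau)$ with $S(\tau_0)$. We have $\eta_h(\tau)\le L^{-(d+1)j}\eta_h(\tau_0)$. A cube $I$ of side $h\le h_0$ has $L^{dj}$ descendants of side $hL^{-j}$. Their total contribution to $S(\tau)$ is at most
$$L^{-j}\min\{\eta_h(\tau_0),\mu_h(I)\}.$$
At most $2(16L)^dL^{dj}$ cubes have side greater than $h_0L^{-j}$. Together with the term $\eta_1(\tau)$, they contribute at most $L^{C-j}\eta_1(\tau_0)$. Thus $S(\tau)\le L^{C-j}\varepsilon$, with $C$ independent of $j$.

For a large enough constant $j$, Proposition 5 now gives $R_\mu+\tau N_\mu\le\varepsilon$. In particular, $N_\mu\le kL^{2(d+1)j}$. Each scale takes one round, and exploitation takes one more. ∎

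### A.5 The lower bounds

*Proof of Theorem 2.* All sources here share one shape of smoothness $\nu=\nu_0$, with profile $G$. Constants may depend on $\sigma$.

*Setup for (a) and (c).* Let $\mu_0$ be Lebesgue measure and $X_0$ the corresponding stationary field. Its Cameron–Martin space $\mathcal H$ is the Sobolev space $H^\alpha(\mathbb T)$, with an equivalent norm. The Cameron–Martin formula and Pinsker's inequality give
$$\mathrm{TV}(X_0,X_0+f)\le\|f\|_{\mathcal H}/2.\tag{A.9}$$

For an integer $m\ge1$, let $\mu_y$ be $\mu_0$ plus atoms of mass $w^2$ at $y+i\delta e_1$, $0\le i\le m$. Take $w\ge1$ with $M=1+(m+1)w^2$. Apply Lemma 3 to the span of the $m+1$ profiles. This shows that $\mu_0$ and every $\mu_y$ belong to $\mathcal M(m+1,\varepsilon,M)$, where
$$\varepsilon=(m+2)\mathbb E\|X_0\|^2+(m+1)\sigma^2.$$

Let $D_j$ be the $j$-th finite difference of $G(\cdot-y)$ in $y$, with step $\delta e_1$. Suppose $(m+1)\delta\le r/4$ and $r$ is small. Let $\zeta$ be a smooth cutoff at scale $r$, equal to $0$ on $B(y,r/2)$ and to $1$ outside $B(y,r)$. With $p=d+m+\lceil\alpha\rceil$,
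$$\|\zeta D_j\|_{\mathcal H}\le C\delta^jr^{-p}\quad(0\le j\le m),\qquad\|D_m\|\ge c\delta^\nu.\tag{A.10}$$
The first bound follows from $|\nabla^iG(x)|\le C_i|x|^{-d-i}$, by estimating derivatives up to order $\lceil\alpha\rceil$. The second follows from Parseval's identity, restricted to $|\omega|\le C/\delta$ with $\delta\omega_1\in[\pi/2,\pi]$.

Consider a policy with risk at most $2\varepsilon$ and cost at most $n$ on this class, where $n\ge1$. Set $r=c/n$. Averaging over $y$ gives a location such that, under $\mu_0$, the policy samples $B(y,r)$ with probability at most $1/8$. Fix this $y$.

*(a)* Take $m=1$ and $\delta=cr^p/w$, with $c$ small. Under $\mu_y$ we have $X=X_0+u$, where
$$u=w(g_1+g_2)D_0+wg_2D_1$$
and $g_1,g_2$ are independent standard normals. The event $|g_1+g_2|\le\delta$, $1\le|g_2|\le2$ has probability at least $c\delta$. Fix amplitudes in this event. By (A.10),
$$\|\zeta u\|_{\mathcal H}\le1/4,\qquad\|u\|\ge cw\delta^\nu-C.$$

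On input $X_0$, with probability at least $3/4$, the policy avoids the ball and returns an output within $4\sqrt\varepsilon$ of its input. By (A.9), the same event has probability at least $5/8$ on input $X_0+\zeta u$. On that event, the run on $X_0+u$ is identical, so its error norm is at least $cw\delta^\nu-C$. Hence
$$2\varepsilon\ge c\delta\,(cw\delta^\nu-C)_+^2.$$
This implies $w\delta^{\nu+1/2}\le C$, that is, $w^{1/2-\nu}\le Cn^{p(\nu+1/2)}$. Since $\nu<1/2$ and $w\asymp\sqrt M$, part (a) follows.

*(c)* Take an integer $m>\nu$ and $\delta^m=cr^p/w$. An a priori design avoids $B(y,r)$ with probability at least $7/8$, independently of the field. Rotating the amplitudes of the atoms gives
$$X=X_0+u+X',\qquad u=c_mwgD_m,$$
where $g$ is standard normal and $g,X_0,X'$ are independent.

Condition on $X'$, on a value $|g|\in[1,2]$, and on a design that avoids the ball. By (A.9) and (A.10), the observation laws for the two signs of $g$ are within $1/4$ in total variation. Therefore $\|\hat X-X'-u\|\ge\|u\|$ with probability at least $3/8$. Also $\|X_0\|\le C$ with probability at least $7/8$. The risk bound then forces $w\delta^\nu\le C$, that is, $w^{1-\nu/m}\le Cn^{p\nu/m}$. This proves (c) with $k=m+1$.

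*(b)* If $\nu\le d/2$, then (A.1) shows that $G(x)\to\infty$ as $x\to0$. A single source of mass $M$ at $y$ therefore has
$$\mathrm{OPT}_1=\inf_{x\ne y}\frac{M\|G\|^2}{1+MG(x-y)^2/\sigma^2}=0.$$
These measures and $\mu=0$ all lie in $\mathcal M(1,\varepsilon,M)$, for every $\varepsilon>0$.

Let a policy have cost at most $n$ under $\mu=0$. Averaging over $y$ gives a location with $\mathbb E_0\sum_iG(x_i-y)^2\le n\|G\|^2$. By the chain rule, the Kullback–Leibler divergence of the transcript under the zero field from the transcript under $\sqrt M\,gG(\cdot-y)$ is at most $g^2Mn\|G\|^2/(2\sigma^2)$.

If $n\le c\sigma^2/M$, the transcripts for $g$ and $-g$ are thus within $1/2$ in total variation whenever $1\le|g|\le2$. The two fields are at distance at least $2\sqrt M\|G\|$, so the risk is at least $c'M$. For $\varepsilon=cM$ with $c<c'/2$, this exceeds $2\varepsilon$. ∎
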